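\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\GG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\AGM}{AGM}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\Large\bf Exact minimax risk and sharp adaptation in nonparametric empirical Bayes estimation based on multiscale Laguerre series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study empirical Bayes estimation of the posterior mean at a point, in exponential families that include the beta, exponential, Rayleigh and Weibull distributions. For these four, Benhaddou and Connell~(2021) state a risk bound $O(N^{-r^*/(r^*+1)})$ for a Laguerre estimator tuned to a known smoothness $r^*$. We find the asymptotic minimax risk, including its constant. Its order is $N^{-1}\ln^3N$ over all priors and $N^{-1}\ln^{3/2}N$ over priors on $[a,b]$, where the constant contains the arithmetic-geometric mean of $b$ and $b-a$. Explicit formulas cover the tail conditions in between. One estimator, a Laguerre-type series whose terms have different scales, attains all these constants simultaneously without knowledge of the prior.

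\medskip\noindent{\bf AMS Subject Classification: 62C12, 62G05, 62G20}
\end{abstract}

\section{Introduction}
An empirical Bayes (EB) procedure takes from a record of similar experiments the information that a Bayesian would take from a prior. Let $(X_i,\theta_i)$ be independent pairs, where $\theta_i$ has an unknown distribution $G$ on $(0,\infty)$ and $X_i$ has a known conditional density $q(x\mid\theta_i)$. Having seen $X_1,\dots,X_N$ and a new value $X_{N+1}=y$, one tries to reproduce the Bayes rule
\[
t_G(y)=\frac{1}{p_G(y)}\int\theta\,q(y\mid\theta)\,dG(\theta),\qquad p_G(y)=\int q(y\mid\theta)\,dG(\theta).
\]

The nonparametric problem goes back to Robbins~(1956). In continuous exponential families, polynomial rates were obtained with kernels by Singh~(1979), with wavelets by Benhaddou and Pensky~(2013), and with generalized Laguerre functions by Benhaddou and Connell~(2021). Pensky and Singh~(1999) improved on polynomial rates for reliability characteristics of gamma and Weibull laws under compactly supported priors. Li, Gupta and Liese~(2005) gave lower bounds of order $N^{-1}$. Sharp logarithmic orders have been found more recently for the integrated regret in the Gaussian and Poisson models; see Polyanskiy and Wu~(2021), Kang, Polyanskiy and Teh~(2026), Chen and Wu~(2026) and Liu~(2026).

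Laguerre functions are a special case of the system of Takenaka~(1925) and Malmquist, which is also known in the form of M\"untz--Legendre polynomials (Borwein, Erd\'elyi and Zhang~(1994)). Stef\'ansson~(2010) studied the asymptotics of the latter through oscillatory integrals. In the larger system each term has its own scale. We choose the scales with classical tools: Green equilibrium measures, weighted Fekete points and the domination principle (Saff and Totik~(1997)), and superposition of equilibrium measures as in Buyarov and Rakhmanov~(1999). Tuning an EB estimator for the worst case over a confidence band for the marginal law is an idea of Ignatiadis and Wager~(2022).

In this paper we determine the minimax risk at $y$ up to a factor $1+o(1)$ over a range of classes of priors, from bounded support to no restriction at all. We also show that a single estimator attains it over every class. For the four exponential families treated by Benhaddou and Connell~(2021), this replaces the polynomial rate in their Theorem 1 by an exact, nearly parametric one. It also settles the question of adaptivity that they leave open.

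\subsection{Layout of the paper}
Section 2 defines the estimator and lists examples. Section 3 bounds the bias and the variance, states the main theorem and compares it with earlier work. All proofs are in the appendix.

\subsection{Notation}
Throughout, $L=\frac12\ln N$ and $N$ is sufficiently large. We write $\widetilde f$ for the Laplace transform of $f$, $\|f\|$ for its $L^2$ norm, $[\theta]$ for the unit mass at $\theta$, and $\AGM$ for the arithmetic-geometric mean. The symbols $\vee$ and $\wedge$ stand for maximum and minimum. Constants $C$ may depend on all fixed quantities, but not on $N$ or on the prior over which a supremum is taken.

\section{Estimation Algorithm}
{\bf Assumption A.1.} On an open interval containing $y$,
\begin{equation}\label{model}
q(x\mid\theta)=h(\theta)\,u(T(x))\,T'(x)\,e^{-\theta T(x)},\qquad\theta>0,
\end{equation}
and $q=0$ elsewhere. Here $T$ is a $C^1$ map of the interval onto $(0,\infty)$ with $T'>0$. The function $u$ is positive, $C^1$, integrable near $0$, and $|zu'(z)|\le d\,u(z)$ for some integer $d\ge1$.

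\medskip
Put $Z_i=T(X_i)$, $z_0=T(y)$ and $m_G(z)=\int h(\theta)e^{-\theta z}dG(\theta)$. Then $Z_i$ has density $um_G$ and survival function $S_G(z)=\int_z^\infty um_G$, and
\[
t_G(y)=-m_G'(z_0)/m_G(z_0),\qquad p_G(y)=T'(y)u(z_0)m_G(z_0).
\]
The function $h$ is increasing, and $1/h(\theta)\ge e^{-1}\int_0^{1/(1+\theta)}u$. Hence, for fixed $a\ge0$, all $G$ carried by $[a,\infty)$ and $j=0,1$,
\begin{equation}\label{basic}
u(z)^{\pm1}\le C(z^d+z^{-d}),\quad h(\theta)\le C(1+\theta)^{d+1},\quad
|m_G^{(j)}(z)|\le C(1+z^{-d-1-j})e^{-az}.
\end{equation}

Let $\Lambda=(\lambda_1,\dots,\lambda_M)$ be a list of positive numbers, called nodes, with repetitions allowed. Define
\[
\widetilde\varphi_l(\zeta)=\frac{\sqrt{2\lambda_l}}{\zeta+\lambda_l}\prod_{j<l}\frac{\zeta-\lambda_j}{\zeta+\lambda_j},\qquad
B_\Lambda(\zeta)=\prod_{j=1}^M\frac{\zeta-\lambda_j}{\zeta+\lambda_j},\qquad
\tau_\Lambda(\xi)=\sum_{j=1}^M\frac{2\lambda_j}{\lambda_j^2+\xi^2}.
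\]
The Takenaka--Malmquist functions $\varphi_1,\dots,\varphi_M$ are orthonormal in $L^2(0,\infty)$. When all nodes equal $1/2$ they are the Laguerre functions. When the nodes are distinct they have the same span as the functions $e^{-\lambda_jz}$.

\subsection{Estimation of multiscale Laguerre coefficients}
Set aside the last $n_0=\lceil N/L\rceil$ observations as a pilot sample, and let $n=N-n_0$ and $z_1=1/L$. A \emph{tuning} is a triple $\Xi=(\Lambda,v,z_2)$, where $v$ is a $C^1$ function with $v(z_0)=1$ and $z_0<z_2\le\infty$. We estimate $F=vm_G$ by
\[
\widehat F(z)=\sum_{l=1}^M\widehat c_l\,\varphi_l(z-z_1),\qquad
\widehat c_l=\frac1n\sum_{i=1}^n\varphi_l(Z_i-z_1)\frac{v(Z_i)}{u(Z_i)}\,\II(z_1<Z_i<z_2).
\]
Since $t_G(y)=v'(z_0)-F'(z_0)/F(z_0)$, we set
\begin{equation}\label{est}
\widehat t_\Xi=0\vee\Big(\big(v'(z_0)-\widehat F'(z_0)/\widehat F(z_0)\big)\wedge L^{1/4}\Big),
\end{equation}
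with $\widehat t_\Xi=0$ if $\widehat F(z_0)\le0$. As in Benhaddou and Connell~(2021), the point $y$ is fixed and an estimator $\widehat t$ is judged by its excess posterior risk
\[
R_N(\widehat t,G)=\EE_G\big(\widehat t-t_G(y)\big)^2 .
\]

The pilot sample selects the tuning. Put
\[
\Delta=L^2N^{-1/2},\qquad D(G,G')=\sup_z\big|\sqrt{S_G(z)}-\sqrt{S_{G'}(z)}\big|.
\]
Fix a sequence $G^{(1)},G^{(2)},\dots$ that is $D$-dense among all priors. It exists because $C_0[0,\infty)$ is separable. For each $j$, fix a nonrandom tuning $\Xi_j$ that minimizes, to within $1/N$,
\begin{equation}\label{select}
\sup\big\{p_G(y)R_N(\widehat t_\Xi,G):\ D(G,G^{(j)})\le3\Delta\big\}.
\end{equation}
Let $\widehat S$ be the empirical survival function of the pilot values $Z_i$. Let $\widehat\jmath$ be the first $j$ with $\sup_z|S_{G^{(j)}}^{1/2}-\widehat S^{1/2}|\le2\Delta$, or $1$ if there is none. Our estimator is
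\begin{equation}\label{final}
\widehat t_N=\widehat t_{\Xi_{\widehat\jmath}}.
\end{equation}
It depends only on $q$, $y$ and the data.

\subsection{Examples and derivation of the functions $T$ and $u$}
\begin{example}\label{ex1}
The exponential, Rayleigh and Weibull densities have the form \eqref{model} with $u=1$ and $h(\theta)=\theta$. The statistics are $T(x)=x$, $x^2/2$ and $x^\alpha$, respectively.
\end{example}
\begin{example}\label{ex2}
For the beta density proportional to $x^{\alpha-1}(1-x)^{\theta-1}$, with $\alpha>0$ known, take $T(x)=-\ln(1-x)$ and $u(z)=(1-e^{-z})^{\alpha-1}$. Then $zu'/u=(\alpha-1)z/(e^z-1)$ is bounded.
\end{example}
\begin{example}
For the gamma density with known shape $\alpha>0$ and rate $\theta$, take $T(x)=x$ and $u(z)=z^{\alpha-1}$.
\end{example}

\section{Minimax convergence rates and adaptivity}
We consider the classes of priors
\[
\GG=\Big\{G:\ G(\Theta)=1,\ \int e^{V}dG\le A\Big\},
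\]
where $A>1$ and $V\ge0$ is continuous on $[0,\infty)$ with $V(0)=0$. There are three types, each with its own frequency $\omega_N$.

\medskip\noindent{\bf Type I (bounded support).} Here $\Theta=[a,b]\setminus\{0\}$ with $0\le a<b<\infty$, $V=0$, and
\[
\omega_N^2=\frac{\AGM(b,b-a)\,\ln N}{\pi z_0}.
\]
{\bf Type II (light tails).} Here $\Theta=(0,\infty)$, and $V$ is convex, $C^1$ and strictly increasing, with $V(\theta)/\theta\to\infty$. We put
\begin{equation}\label{H}
H_V(s)=s\int_0^{\pi/2}V'(s\sin\phi)\,d\phi,\qquad\beta_V=H_V^{-1},\qquad
\omega_N^2=\frac{2}{\pi z_0}\int_0^L\beta_V(\ell)\,d\ell.
\end{equation}
{\bf Type III (exponential or heavier tails).} Here $\Theta=(0,\infty)$, $V(\theta)/\theta\to c\in[0,\infty)$, and
\[
\omega_N=\frac{\ln N}{\pi\sqrt{z_0^2+2cz_0}}.
\]
Type III includes moment classes and, for $V=0$, the class of all priors. For types II and III we set $a=0$. In type II, $\beta_V$ increases and $\beta_V(\ell)/\ell$ is nonincreasing with limit $0$. Thus $\sqrt L/C\le\omega_N\le CL$ in every case. The benchmark risk is
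\[
R_N^*=\frac{T'(y)\,\omega_N^3}{3\pi N}.
\]

\subsection{Asymptotic evaluation of the bias term}
Let $K_j(x)=\sum_l\varphi_l^{(j)}(x)^2$. Let $e_\lambda$ be the residual of $e^{-\lambda z}$ after orthogonal projection on $\varphi_1,\dots,\varphi_M$. The first lemma holds for arbitrary nodes.

\begin{lemma}\label{kernel}
Let $x,\eta,\lambda>0$ and $\omega\ge1$. The following hold with $C$ depending only on $\eta$.

(i) If $\tau_\Lambda(\omega)\le x-\eta$, then
\[
K_0(x)\le C\omega,\quad\sqrt{K_1(x)}\le\sqrt{\omega^3/(3\pi)}+C\omega,\quad
|e_\lambda(x)|+|e_\lambda'(x)|\le C\omega(1+\lambda^{-1})|B_\Lambda(\lambda)|.
\]

(ii) If $\tau_\Lambda(\omega)\ge x+\eta$, then $\sqrt{K_1(x)}\ge\sqrt{\omega^3/(3\pi)}-C\omega$.
\end{lemma}

The next lemma supplies the nodes. Part (i) serves the upper bound and part (ii) the lower bound. From now on $\sigma>0$ is a small fixed number and $\delta=\sigma/(d+4)$.

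\begin{lemma}\label{nodes}
Fix a class $\GG$ and $\eps\in(0,1)$. There is $\eta>0$ such that the following hold for every sufficiently small $\sigma$ and all large $N$.

(i) There is a list $\Lambda_1$ of $O(L\ln L)$ nodes such that $\tau_{\Lambda_1}((1+\eps)\omega_N)\le z_0-3\eta$, $B_{\Lambda_1}\ge0$ on $(0,\infty)$, and
\[
B_{\Lambda_1}(\lambda)\le L^Ce^{V(\theta)}N^{-1/2}\quad\text{whenever }\theta\in\Theta,\ s\in[2\delta,\sigma],\ \lambda=\theta-a/2+s\le L^3.
\]

(ii) There is a set $\Lambda\subset[1/L,C\omega_N]$ of at most $L^C$ distinct nodes with $\tau_\Lambda((1-\eps)\omega_N)\ge z_0+\eta$ and $\tau_\Lambda(C\omega_N)\le z_0/2$. Moreover, for all $\lambda\in\Lambda$ and $s\in[2\delta,\sigma]$, the point $\theta=\lambda+a/2+s$ lies in $\Theta$ and
\[
|B_{\Lambda\setminus\{\lambda\}}(\lambda)|\ge C^{-1}e^{V(\theta)}N^{-(1-\sigma)/2}.
\]
\end{lemma}

For adaptation, the estimator must also work for priors that the pilot sample cannot distinguish from members of $\GG$. Given $p_0>0$, define
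\[
\GG_N=\{G:\ p_G(y)\ge p_0/2,\ \ D(G,G_0)\le6\Delta\text{ for some }G_0\in\GG\}.
\]
No support or moment condition is imposed on $G\in\GG_N$ itself. Let $z_2=(2/a)\ln(1/\Delta)$ if $a>0$, and $z_2=\infty$ if $a=0$.

\begin{lemma}\label{window}
Let $\mathcal F$ be a family of nonnegative functions, equicontinuous at $z_0$, with $\inf_{\mathcal F}f(z_0)>0$ and $f(z)\le C(1+z^{-2d-2})e^{4\delta z}$. For every $\eps>0$ there is a finite sum $\psi(z)=\sum_i\psi_ie^{-s_iz}$, with $s_i\in[2\delta,\sigma]$, such that
\[
\psi(z_0)=1,\qquad\psi^2(z)f(z)\le(1+\eps)f(z_0)\quad\text{for all }z>0,\ f\in\mathcal F.
\]
For $N_0$ large, the functions $e^{a(z-z_0)}m_G(z)\II(z<z_2)/u(z)$, with $G\in\GG_N$ and $N\ge N_0$, form such a family.
\end{lemma}

Fix $\GG$, $p_0$, $\eps$ and a sufficiently small $\sigma$. Take $\psi$ for the family just named; it does not depend on $N$. Let $\Lambda_0$ consist of the integer powers of $2$ in $[1/L,2L^3]$, each repeated $\lceil L^{1/3}\rceil$ times. Joining the two lists, define the tuning
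\begin{equation}\label{oracle}
\Xi^*=\big(\Lambda_0\cup\Lambda_1,\ \psi(z)e^{a(z-z_0)/2},\ z_2\big).
\end{equation}

\begin{lemma}\label{bias}
For the tuning \eqref{oracle} and $j=0,1$,
\[
\sup_{G\in\GG_N}\big|\EE_G\widehat F^{(j)}(z_0)-F^{(j)}(z_0)\big|=o(N^{-1/2}).
\]
\end{lemma}

\subsection{Asymptotic evaluation of the variance term}
\begin{lemma}\label{variance}
For the tuning \eqref{oracle}, uniformly in $G\in\GG_N$,
\[
\Var\widehat F(z_0)\le\frac{C\omega_N}{N},\qquad
\Var\widehat F'(z_0)\le\big((1+\eps)^4+o(1)\big)\frac{m_G(z_0)}{u(z_0)}\,\frac{\omega_N^3}{3\pi N},
\]
and
\[
p_G(y)R_N(\widehat t_{\Xi^*},G)\le\Big(\frac{(1+\eps)^4}{(1-\eps)^2}+o(1)\Big)R_N^*.
\]
\end{lemma}

\subsection{Convergence rate and minimax optimality}
\begin{theorem}\label{main}
Let Assumption A.1 hold and let $\widehat t_N$ be the estimator \eqref{final}. For every class $\GG$ of type I, II or III, the following hold as $N\to\infty$.

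(i) For every $p_0>0$,
\[
\sup_{G\in\GG,\ p_G(y)\ge p_0}p_G(y)\,R_N(\widehat t_N,G)\le(1+o(1))R_N^*.
\]

(ii) For every $G_0\in\GG$ and every total variation neighborhood $\mathcal U$ of $G_0$,
\[
\inf_{\widehat t}\ \sup_{G\in\GG\cap\,\mathcal U}p_G(y)\,R_N(\widehat t,G)\ge(1-o(1))R_N^*,
\]
where the infimum is over all estimators.

(iii) If $\inf_\GG p_G(y)<p_0<\sup_\GG p_G(y)$, then
\[
\inf_{\widehat t}\ \sup_{G\in\GG,\ p_G(y)\ge p_0}R_N(\widehat t,G)=(1+o(1))\,\frac{T'(y)\,\omega_N^3}{3\pi p_0N},
\]
and $\widehat t_N$ attains this value asymptotically.
\end{theorem}

\begin{remark}
For the exponential distribution, the minimax risks in (iii) over all priors and over priors on $[a,b]$ are asymptotic to
\[
\frac{\ln^3N}{3\pi^4y^3p_0N}\qquad\text{and}\qquad\frac{(\AGM(b,b-a)\ln N)^{3/2}}{3\pi^{5/2}y^{3/2}p_0N},
\]
respectively. In any model \eqref{model}, the choice $V(\theta)=(\theta/b)^\kappa$ with $\kappa>1$ gives
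\[
\omega_N^2=\frac{\kappa}{\kappa+1}\,\frac{b\ln N}{\pi z_0}
\left(\frac{\Gamma((\kappa+1)/2)\,\ln N}{2\sqrt\pi\,\Gamma(1+\kappa/2)}\right)^{1/\kappa}.
\]
The power of $\ln N$ in the risk is therefore $\frac32(1+1/\kappa)$ for $\kappa>1$, and it stays at $3$ for all $\kappa\le1$.
\end{remark}

\begin{remark}
For Examples \ref{ex1} and \ref{ex2}, Benhaddou and Connell~(2021) state the rate $N^{-r^*/(r^*+1)}$. Benhaddou and Pensky~(2013) have $N^{-2r/(2r+3)}$ for exponential families. Theorem \ref{main} improves both by a power of $N$, for every $r$ and $r^*$ and with no tail condition. In particular, neither rate is minimax in these examples when $p_G(y)\ge p_0$. Both papers base optimality on Theorem 2 of Benhaddou and Pensky~(2013). Its Assumption A2 asks for a compactly supported bump of the form $\int q(x\mid\theta)f(\theta)d\theta$. In model \eqref{model} there is none, because Laplace transforms are analytic.
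\end{remark}

\begin{remark}
That polynomial rates can be beaten in such families is known from Pensky and Singh~(1999). Efficiency bounds given by the variance of a sinc-type kernel are familiar for analytic densities from Golubev and Levit~(1996). To our knowledge, the values of $\omega_N$, the matching lower bounds and the simultaneous attainment are new. The closest recent work, Liu~(2026), finds tail-dependent orders of the integrated risk in Gaussian location mixtures, up to constants and for a known tail class.
\end{remark}

\begin{remark}
Pointwise adaptation over smoothness classes usually costs a growing factor (Lepski~(1990)). Here it costs nothing, because priors are positive measures. With doubled nodes, the bound on the bias is a linear functional of $G$ with a nonnegative integrand, and the pilot sample determines it to within $L^CN^{-1/2}$.
\end{remark}

\begin{remark}
The uniform and Pareto examples of Benhaddou and Connell~(2021) are not of the form \eqref{model}, and we claim nothing for them. For a given class, the nodes in \eqref{oracle} are explicit and their number is $O(\ln N\ln\ln N)$. We do not claim that the selection \eqref{select} can be computed efficiently.
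\end{remark}

\section{Appendix}
{\bf Proof of Lemma \ref{kernel}.} Write $B=B_\Lambda$ and $\tau=\tau_\Lambda$. Telescoping the identity
\[
1-\frac{(\zeta-\lambda)(\zeta'-\lambda)}{(\zeta+\lambda)(\zeta'+\lambda)}=\frac{2\lambda(\zeta+\zeta')}{(\zeta+\lambda)(\zeta'+\lambda)}
\]
gives the classical formula
\begin{equation}\label{CD}
\sum_l\widetilde\varphi_l(\zeta)\widetilde\varphi_l(\zeta')=\frac{1-B(\zeta)B(\zeta')}{\zeta+\zeta'}.
\end{equation}
The coefficients of $e^{-\lambda z}$ are $\widetilde\varphi_l(\lambda)$, and $|B|=1$ on the imaginary axis. Therefore
\begin{equation}\label{res}
\widetilde e_\lambda(\zeta)=\frac{B(\lambda)B(\zeta)}{\zeta+\lambda},\qquad\|e_\lambda\|=\frac{|B(\lambda)|}{\sqrt{2\lambda}}.
\end{equation}
Let $k$ be the exponential polynomial with $\widetilde k=1-B$, and let $K(z,z')=\sum_l\varphi_l(z)\varphi_l(z')$. Multiplying \eqref{CD} by $\zeta'$ and letting $\zeta'\to\infty$ gives $K(z,0)=k(z)$. So $(\partial_z+\partial_{z'})K$ has double Laplace transform
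\[
1-B(\zeta)B(\zeta')-\widetilde k(\zeta)-\widetilde k(\zeta')=-\widetilde k(\zeta)\widetilde k(\zeta').
\]
It follows that $K(z,z')=\int_0^\infty k(z+r)k(z'+r)dr$, and hence
\begin{equation}\label{Kj}
K_j(x)=\int_x^\infty k^{(j)}(z)^2dz.
\end{equation}

{\bf Part (i).} Let $\Gamma$ consist of the segment $[-i\omega,i\omega]$ and the rays $\zeta=-r\pm i(\omega+r)$, $r\ge0$, oriented upward. On the rays, $Q=|\zeta-\lambda_l|/|\zeta+\lambda_l|\ge1$ satisfies
\[
\ln Q\le\tfrac12(Q-Q^{-1})=\frac{2r\lambda_l}{|\lambda_l^2-\zeta^2|}\le\frac{2r\lambda_l}{\lambda_l^2+\omega^2},
\]
because $\Re(-\zeta^2)\ge\omega^2$. Thus $|e^{\zeta z}B(\zeta)|\le e^{-r(z-x+\eta)}$ on the rays. By the residue theorem, for $z\ge x$ and $j=0,1$,
\[
k^{(j)}(z)=-\frac1{2\pi i}\int_\Gamma\zeta^je^{\zeta z}B(\zeta)\,d\zeta.
\]
The rays contribute at most $C\omega^j/(z-x+\eta)$, which has norm at most $C\omega^j$ in $L^2(x,\infty)$. By Plancherel's theorem, the contribution of the segment has squared norm $\omega^{2j+1}/((2j+1)\pi)$ in $L^2(\mathbb R)$. With \eqref{Kj}, this proves the bounds on $K_0$ and $K_1$.

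Next, invert \eqref{res} along $\Gamma$. There $|\arg\zeta|\le3\pi/4$, so $|\zeta+\lambda|\ge(|\zeta|\vee\lambda)/\sqrt2$. Also $\int_\Gamma|e^{\zeta x}B(\zeta)||d\zeta|\le C\omega$. The bounds on $e_\lambda(x)$ and $e_\lambda'(x)$ follow.

{\bf Part (ii).} For real $f$ in the Sobolev space $H^2(\mathbb R)$, with Fourier transform $f^*(\xi)=\int f(z)e^{-i\xi z}dz$, put
\[
\mathcal L(f)=\frac1{2\pi}\int_{\mathbb R}i\xi B(i\xi)\overline{f^*(\xi)}\,d\xi=-f'(0)+\int_0^\infty kf'.
\]
Splitting the integral at $|\xi|=\omega$ and using the Cauchy--Schwarz inequality gives
\[
|\mathcal L(f)|\le C(\omega^{1/2}\|f'\|+\omega^{-1/2}\|f''\|).
\]
The real function $w(z)=(2\pi)^{-1}\int_{-\omega}^\omega i\xi B(i\xi)e^{i\xi z}d\xi$ satisfies $\mathcal L(w)=\|w\|^2=\omega^3/(3\pi)$.

We have $B(i\xi)e^{i\xi z}=(-1)^Me^{i\Phi(\xi)}$ with $\Phi'(\xi)=z-\tau(\xi)$. For $z\le x+\eta/2$, this derivative is monotone on each of $[-\omega,0]$ and $[0,\omega]$, with modulus at least $x+\eta-z$. One integration by parts (van der Corput's first derivative test) gives
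\[
|w^{(j)}(z)|\le C\omega^{j+1}/(x+\eta-z),\qquad j=0,1,2.
\]
Take a smooth $\chi$ with $0\le\chi\le1$, equal to $0$ on $(-\infty,x]$ and to $1$ on $[x+\eta/2,\infty)$. The preceding bounds give $|\mathcal L((1-\chi)w)|\le C\omega^{5/2}$. Also $|\mathcal L(\chi w)|=|\int_x^\infty k'\chi w|\le\sqrt{K_1(x)}\,\|w\|$. Hence $\|w\|^2\le\sqrt{K_1(x)}\,\|w\|+C\omega^{5/2}$, which proves (ii). $\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{nodes}.} We first construct a continuous distribution of nodes, and then pass to finite lists. For $\Re\zeta\ge0$ and a measure $\rho$ on $(0,\infty)$, put
\[
g(\zeta,\mu)=\ln\Big|\frac{\zeta+\mu}{\zeta-\mu}\Big|\ge0,\qquad U^\rho(\zeta)=\int g(\zeta,\mu)d\rho(\mu),\qquad
\tau_\rho(\xi)=\int\frac{2\mu\,d\rho(\mu)}{\mu^2+\xi^2}.
\]
We identify a list with its counting measure, so that $|B_\Lambda|=e^{-U^\Lambda}$.

{\bf Equilibrium measures.} For $0\le r<s$, let $\mathcal M=\AGM(s+r,s-r)$ and
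\[
d\rho_{r,s}(\mu)=\frac{2\mathcal M}{\pi^2}\,\frac{d\mu}{\sqrt{(\mu^2-r^2)(s^2-\mu^2)}},\qquad r<\mu<s.
\]
Its potential is continuous on $(0,\infty)$ and vanishes at infinity. We use the standard integral
\[
\int_{r^2}^{s^2}\frac{dw}{(w-x)\sqrt{(w-r^2)(s^2-w)}}=\frac{\pi\,\mathrm{sign}(r^2-x)}{\sqrt{(x-r^2)(x-s^2)}},\qquad x\notin[r^2,s^2],
\]
whose principal value is $0$ for $x\in(r^2,s^2)$. Since $\partial_\lambda g(\lambda,\mu)=2\mu/(\mu^2-\lambda^2)$, the substitution $w=\mu^2$ shows that $U^{\rho_{r,s}}$ is constant on $(r,s)$ and that
\begin{equation}\label{eq}
U^{\rho_{r,s}}(\lambda)=\frac{2\mathcal M}{\pi}\int_\lambda^\infty\frac{dx}{\sqrt{(x^2-r^2)(x^2-s^2)}}\ \ (\lambda\ge s),\qquad
\tau_{\rho_{r,s}}(\xi)=\frac{2\mathcal M/\pi}{\sqrt{(\xi^2+r^2)(\xi^2+s^2)}}.
\end{equation}
At $\lambda=s$, the substitution $x=s/\sin\phi$ turns the integral into $\int_0^{\pi/2}(s^2-r^2\sin^2\phi)^{-1/2}d\phi$. By Gauss's formula this equals $\pi/(2\mathcal M)$, so the constant is $1$. For $r=0$ we have $\mathcal M=s$, and
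\begin{equation}\label{arc}
1-U^{\rho_{0,s}}(\lambda)=\frac2\pi\int_0^\lambda\frac{\II(x>s)\,dx}{\sqrt{\lambda^2-x^2}},\qquad\lambda>0.
\end{equation}

{\bf The continuous distribution of nodes.} Upper signs below refer to part (i) and lower signs to part (ii). Let $L_\pm=(1\pm\sigma)L$ and $\omega=(1\pm\eps)\omega_N$. For type I, put
\[
W=0,\qquad\rho=L_\pm\,\rho_{a/2,\;b-a/2\pm\sigma}.
\]
For type II, put $W(\lambda)=V(\lambda/(1\pm\sigma))$. For type III, put $W(\lambda)=c_1\lambda$ with $c_1=(c\mp\sigma)\vee L^{-3}$. In these two cases define $H_W$ and $\beta_W$ as in \eqref{H}, and let
\[
\rho=\int_0^{L_\pm}\rho_{0,\beta_W(\ell)}\,d\ell.
\]
For $\theta$ and $\lambda$ related as in the lemma,
\begin{equation}\label{VW}
W(\lambda)\le V(\theta)+C\ \text{ in (i)},\qquad V(\theta)\le W(\lambda)+C\ \text{ in (ii)}.
\end{equation}
For type II this follows from $(\theta+\sigma)/(1+\sigma)\le\theta\vee1$ and $\lambda+\sigma\le(\lambda/(1-\sigma))\vee2$. For type III it follows from $V(\theta)/\theta\to c$, together with $\lambda\le L^3$ in (i).

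For types II and III, $H_W(x)=x\int_0^xW'(\mu)(x^2-\mu^2)^{-1/2}d\mu$. Fubini's theorem gives
\[
\frac2\pi\int_0^\lambda\frac{H_W(x)\,dx}{\sqrt{\lambda^2-x^2}}
=\frac2\pi\int_0^\lambda W'(\mu)\int_\mu^\lambda\frac{x\,dx}{\sqrt{(x^2-\mu^2)(\lambda^2-x^2)}}\,d\mu=W(\lambda).
\]
Hence, by \eqref{arc},
\begin{equation}\label{pot}
L_\pm-U^\rho(\lambda)=\frac2\pi\int_0^\lambda\frac{H_W(x)\wedge L_\pm}{\sqrt{\lambda^2-x^2}}\,dx\le W(\lambda),\qquad\lambda>0,
\end{equation}
with equality for $\lambda\le\beta_W(L_\pm)$. So in all three types $U^\rho=L_\pm-W$ on the support of $\rho$ in $(0,\infty)$.

We now evaluate $\tau_\rho(\omega)$ from \eqref{eq}. For type I,
\[
\tau_\rho(\omega)\to\frac{z_0}{(1\pm\eps)^2}\,\frac{(1\pm\sigma)\AGM(b\pm\sigma,b-a\pm\sigma)}{\AGM(b,b-a)}.
\]
For type II, $\beta_W=(1\pm\sigma)\beta_V$ and $\omega_N^2\ge L\beta_V(L)/(\pi z_0)$. Thus $\beta_W(L_\pm)\le4\beta_V(L)=o(\omega_N)$, and
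\[
\tau_\rho(\omega)=(1+o(1))\frac{z_0}{(1\pm\eps)^2}\,\frac{\int_0^{L_\pm}\beta_W}{\int_0^L\beta_V}.
\]
The last ratio lies between $(1\pm\sigma)^2$ and $(1\pm\sigma)^3$, by the monotonicity of $\beta_V$ and of $\beta_V(\ell)/\ell$. For type III, $\beta_W(\ell)=2\ell/(\pi c_1)$, and integration gives
\[
\tau_\rho(\omega)=\Big(c_1^2+\Big(\frac{1\pm\sigma}{1\pm\eps}\Big)^2(z_0^2+2cz_0)\Big)^{1/2}-c_1.
\]
In each case, therefore, there is $\eta>0$ such that for all small $\sigma$ and large $N$,
\begin{equation}\label{gap}
\pm\big(z_0-\tau_\rho(\omega)\big)\ge4\eta.
\end{equation}

Let $\rho'$ be the restriction of $\rho$ to $[1/L,\infty)$, and let $E$ be its support, a compact interval. Then $\max E\le CL^4$ in (i) and $\max E\le C\omega_N$ in (ii). We also have
\begin{equation}\label{reg}
\int_0^{1/L}\mu\,d\rho\le1,\qquad\rho'(E)\le CL\ln L,\qquad
\rho\{\mu:g(\lambda,\mu)>t\}\le CLe^{-t/2}\quad(\lambda>0,\ t\ge1).
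\end{equation}
Indeed, $\int_0^{1/L}\mu\,d\rho_{0,s}\le1/(\pi L)$ for every $s$. In the variable $x=\ln(s/\mu)$, the measure $\rho_{0,s}$ has density $2\pi^{-2}(1-e^{-2x})^{-1/2}$, and the set $\{g>t\}$ is an interval of length $2\ln\coth(t/2)\le Ce^{-t}$. When $a>0$, $\rho/L_\pm$ is a fixed finite measure with two inverse square root singularities, and the same bounds hold.

{\bf Part (i).} Cut $E$ from left to right into cells of $\rho$-mass $2$, the last one possibly lighter. Let $\Lambda_1$ contain each endpoint exactly twice. Then $B_{\Lambda_1}\ge0$, and there are $O(L\ln L)$ nodes. The function $2\mu/(\mu^2+\omega^2)$ has maximum $1/\omega$ and total variation $2/\omega$. Hence $\tau_{\Lambda_1}(\omega)\le\tau_\rho(\omega)+8/\omega\le z_0-3\eta$.

Suppose that $\lambda\ge2\delta$ is not a node. The function $g(\lambda,\cdot)$ increases up to $\lambda$ and then decreases. So its $\rho$-integral over a cell not containing $\lambda$ is at most twice its value at the endpoint nearer to $\lambda$. Different cells use different endpoints. By \eqref{reg}, a cell containing $\lambda$ contributes at most $2+\int_1^\infty(2\wedge CLe^{-t/2})dt\le C\ln L$. On $(0,1/L)$ we have $g(\lambda,\mu)\le2\mu/\delta$, so this range contributes at most $C$. Thus $U^{\Lambda_1}(\lambda)\ge U^\rho(\lambda)-C\ln L$.

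For the values of $\lambda$ in the statement, $U^\rho(\lambda)\ge L-W(\lambda)$. This follows from \eqref{pot} for types II and III, and for type I it holds because $\lambda$ lies in the support of $\rho$. Now \eqref{VW} proves (i).

{\bf Part (ii).} Among all finite sets $\Lambda\subset E$, of any size, maximize
\[
\sum_j\big(L_--W(\lambda_j)\big)-\sum_{i<j}g(\lambda_i,\lambda_j).
\]
Since $g$ has a positive lower bound on $E\times E$, this expression tends to $-\infty$ with the size of $\Lambda$. For each size it is upper semicontinuous, so a maximizer exists. Neither adding nor deleting a point increases it. Therefore
\begin{equation}\label{fek}
U^\Lambda\ge L_--W=U^\rho\ \text{ on }E,\qquad U^{\Lambda\setminus\{\lambda\}}(\lambda)\le L_--W(\lambda)\ \text{ for }\lambda\in\Lambda.
\end{equation}

The function $U^\Lambda-U^{\rho'}$ is harmonic in $\{\Re\zeta>0\}\setminus E$ and vanishes on the imaginary axis and at infinity. Its lower limit at each point of $E$ is nonnegative, by \eqref{fek}, the inequality $U^{\rho'}(\zeta)\le U^\rho(\Re\zeta)$ and the continuity of $U^\rho$ on $(0,\infty)$. By the minimum principle it is nonnegative. So is its inward normal derivative at $i\omega$, which equals $\tau_\Lambda(\omega)-\tau_{\rho'}(\omega)$. By \eqref{reg} and \eqref{gap},
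\[
\tau_\Lambda(\omega)\ge\tau_\rho(\omega)-2/\omega^2\ge z_0+\eta.
\]

Each node contributes at most $1/\omega\le1$ to $\tau_\Lambda(\omega)$, so we may delete nodes until $z_0+\eta\le\tau_\Lambda(\omega)\le z_0+\eta+1$. This preserves the second inequality in \eqref{fek}. Each node lies in $[1/L,C\omega]$ and so contributes at least $1/(CL\omega^2)$; hence at most $L^C$ nodes remain. Also $\tau_\Lambda(x\omega)\le(C^2+1)x^{-2}\tau_\Lambda(\omega)\le z_0/2$ for a large constant $x$. The inclusion $\theta\in\Theta$ follows from the choice of the support of $\rho$. Finally, \eqref{fek} and \eqref{VW} give the bound on $B_{\Lambda\setminus\{\lambda\}}(\lambda)$. $\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{window}.} Let $\psi_0(z)=e^{-2\delta z}(1-e^{-\delta z})^{d+1}$, so that $\psi_0^2f\le C$ for $f\in\mathcal F$. Choose a compact neighborhood of $z_0$ in $(0,\infty)$ on which $f\le(1+\eps/2)f(z_0)$ for all $f\in\mathcal F$. Choose a continuous $\chi$ supported there, with $0\le\chi\le\chi(z_0)=1$.

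The span of $\{e^{-sz}:0<s\le\delta\}$ is dense in $C_0[0,\infty)$, since a finite signed measure whose Laplace transform vanishes on an interval is zero. Take $Q$ in this span with $|Q-\chi/\psi_0|\le\eps'$. Then
\[
|\psi_0Q|\sqrt f\le\sqrt{(1+\eps/2)f(z_0)}+C\eps',\qquad|(\psi_0Q)(z_0)-1|\le\eps'.
\]
For small $\eps'$, the function $\psi=\psi_0Q/(\psi_0Q)(z_0)$ has the required properties.

For the last assertion, \eqref{basic} gives equicontinuity at $z_0$, and $p_G(y)\ge p_0/2$ gives the lower bound there. The growth bound follows from \eqref{basic} if $a=0$ or $z\le2$. Now let $D(G,G_0)\le6\Delta$ with $G_0\in\GG$. For every $a\ge0$, we have $S_{G_0}(z)\le C(1+z)^de^{-az}$ by \eqref{basic}, and $\Delta\le e^{-az/2}$ for $z\le z_2$. Hence
\begin{equation}\label{surv}
\sqrt{S_G(z)}+\sqrt{S_{G_0}(z)}\le C(1+z)^{d/2}e^{-az/2},\qquad z\le z_2.
\end{equation}
Since $m_G$ decreases, $m_G(z)\int_{z-1}^zu\le S_G(z-1)$. It follows that
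\begin{equation}\label{tail}
m_G(z)\le Cz^{2d}e^{-az},\qquad2\le z\le z_2,
\end{equation}
which gives the remaining growth bound. $\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{bias}.} Let $\Lambda=\Lambda_0\cup\Lambda_1$, $x=z_0-z_1$ and $\omega=(1+\eps)\omega_N$. We have $\tau_{\Lambda_0}(\omega)\le CL^{1/3}(\ln L)/\omega\to0$. So $\tau_\Lambda(\omega)\le x-\eta$, and Lemma \ref{kernel}(i) applies. Let $\Pi$ be the orthogonal projection in $L^2(z_1,\infty)$ on the functions $\varphi_l(\cdot-z_1)$. Then $\EE_G\widehat F=\Pi(F\,\II(z<z_2))$. Fix $G_0\in\GG$ with $D(G,G_0)\le6\Delta$.

{\bf Removing the truncation.} Let $\theta_*=a/2-\delta$, let $\bar G$ be the restriction of $G$ to $\theta\ge\theta_*$, and let $\bar F=vm_{\bar G}$. If $a=0$, then $\bar G=G$ and $z_2=\infty$, and we put $\varrho=0$. If $a>0$, put $\varrho=Cz_2^{2d}\Delta^{1+2\delta/a}$, which bounds $m_G(z_2)e^{\theta_*z_2}$ by \eqref{tail}. In both cases
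\begin{equation}\label{trunc}
|m_G(z)\II(z<z_2)-m_{\bar G}(z)|\le\varrho\,e^{-\theta_*z},\qquad z>0.
\end{equation}
Indeed, the left side involves only $\theta<\theta_*$ when $z<z_2$, and only $\theta\ge\theta_*$ when $z\ge z_2$. Either way, $e^{-\theta z}\le e^{-\theta z_2}e^{\theta_*(z_2-z)}$.

Since $|\psi|\le Ce^{-2\delta z}$, \eqref{trunc} gives $\|F\,\II(z<z_2)-\bar F\|\le C\varrho$. Since $|(m_G-m_{\bar G})'|\le a(m_G-m_{\bar G})$, it also gives $|(F-\bar F)^{(j)}(z_0)|\le C\varrho$. Thus the bias differs from $(\Pi\bar F-\bar F)^{(j)}(z_0)$ by at most $C\varrho(1+\sqrt{K_j(x)})=o(N^{-1/2})$.

The function $\bar F$ is a fixed finite linear combination of the functions $\int e^{-\lambda z}h\,d\bar G$. Here $\lambda=\theta-a/2+s\ge\delta$, and $s$ runs over the exponents of $\psi$. By Lemma \ref{kernel}(i), it suffices to show that for each such $s$,
\begin{equation}\label{goal}
\omega\int|B_{\Lambda_0}(\lambda)|\,B_{\Lambda_1}(\lambda)\,e^{-\lambda/L}h(\theta)\,d\bar G(\theta)=o(N^{-1/2}).
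\end{equation}
By \eqref{basic}, $e^{-\lambda/L}h(\theta)$ is at most $CL^{d+1}$, and it is at most $1/N$ when $\lambda>L^3$. For $\delta\le\lambda\le L^3$, the interval $[\lambda,2\lambda]$ contains a node of $\Lambda_0$, so $|B_{\Lambda_0}(\lambda)|\le3^{-L^{1/3}}$. Hence the integral in \eqref{goal} is at most $N^{-1}+CL^93^{-L^{1/3}}J(G)$, where
\[
J(G)=\int\frac{B_{\Lambda_1}(\lambda)}{(1+\lambda)^3}\,e^{-\lambda/L}h(\theta)\,d\bar G(\theta).
\]
This step uses both $B_{\Lambda_1}\ge0$ and $G\ge0$. It remains to prove that $J(G)\le L^CN^{-1/2}$.

{\bf Passing from $G_0$ to $G$.} Lemma \ref{nodes}(i) and $\int e^VdG_0\le A$ give $J(G_0)\le L^CN^{-1/2}$. Let $k$ have Laplace transform $B_{\Lambda_1}(\zeta)(1+\zeta)^{-3}$. Fourier inversion shows that $|k|\le1$ and $|k'|\le1$. Put $\chi(z)=k(z-z_1)e^{(a/2-s)z}/u(z)$. By Fubini's theorem and \eqref{trunc},
\[
J(G)=\int_{z_1}^\infty\chi\,u\,m_{\bar G}\,dz=-\int_{z_1}^{z_2}\chi\,dS_G+O(\varrho).
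\]
The same holds for $G_0$, since \eqref{surv}--\eqref{trunc} do not use the lower bound on $p_G(y)$. For $z_1\le z\le z_2$, Assumption A.1 and \eqref{surv} give
\[
|\chi|+|\chi'|\le C(L^{d+1}+z^d)e^{(a/2-2\delta)z},\qquad|S_G-S_{G_0}|\le C\Delta(1+z)^{d/2}e^{-az/2}.
\]
Integration by parts, with the same bounds for the boundary terms, yields $|J(G)-J(G_0)|\le CL^{d+1}\Delta+C\varrho\le L^CN^{-1/2}$. $\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{variance}.} Let $x=z_0-z_1$ and $k_j(z)=\sum_l\varphi_l^{(j)}(x)\varphi_l(z-z_1)$, so that $\int_{z_1}^\infty k_j^2=K_j(x)$. By the choice of $\psi$,
\[
\Var\widehat F^{(j)}(z_0)\le\frac1n\int_{z_1}^{z_2}k_j^2\,\frac{v^2m_G}{u}\,dz\le\frac{1+\eps}{n}\,\frac{m_G(z_0)}{u(z_0)}\,K_j(x).
\]
Lemma \ref{kernel}(i) with $\omega=(1+\eps)\omega_N$, and $n/N\to1$, give both variance bounds. By Lemma \ref{bias} they also hold for the mean squared errors.

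In the rest of the proof all functions are evaluated at $z_0$. Uniformly on $\GG_N$, we have $1/C\le F=m_G\le C$, $|F'|\le C$ and $0\le t_G(y)\le C\le L^{1/4}$. On the event $|\widehat F-F|\le\eps F$,
\[
|\widehat t_{\Xi^*}-t_G(y)|\le\Big|\frac{\widehat F'}{\widehat F}-\frac{F'}F\Big|\le\frac{|\widehat F'-F'|+C|\widehat F-F|}{(1-\eps)\,m_G}.
\]
The complement has probability at most $C\omega_N/N$, so it adds at most $CL^{1/2}\omega_N/N=o(\omega_N^3/N)$ to the risk. Now apply Minkowski's inequality to the display and multiply by $p_G(y)=T'(y)\,u\,m_G$. $\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{main}. Part (i).} Let $G\in\GG$ with $p_G(y)\ge p_0$. The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at least $(\sqrt p-\sqrt{p'})^2$. So Chernoff's bound gives, for each $z$,
\[
\Pr\big(|\widehat S(z)^{1/2}-S_G(z)^{1/2}|>\Delta/2\big)\le2e^{-n_0\Delta^2/4}\le2e^{-L^3/4}.
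\]
Apply this at the points where $S_G^{1/2}$ is a multiple of $\Delta/2$, and use monotonicity between them. The event $\Omega=\{\sup_z|\widehat S^{1/2}-S_G^{1/2}|\le\Delta\}$ then has probability at least $1-N^{-2}$.

On $\Omega$, a qualifying index exists by density, and $D(G,G^{(\widehat\jmath)})\le3\Delta$. Every $G'$ with $D(G',G^{(\widehat\jmath)})\le3\Delta$ then satisfies $D(G',G)\le6\Delta$, and hence $|S_{G'}-S_G|\le12\Delta$. By \eqref{basic}, second derivatives of survival functions are uniformly bounded near $z_0$. Taylor's formula gives $|p_{G'}(y)-p_G(y)|\le C\sqrt\Delta$, so $G'\in\GG_N$.

Thus on $\Omega$ the ball in \eqref{select} with $j=\widehat\jmath$ contains $G$ and is contained in $\GG_N$. Condition on the pilot sample and compare $\Xi_{\widehat\jmath}$ with $\Xi^*$. This gives
\[
p_G(y)R_N(\widehat t_N,G)\le\sup_{G'\in\GG_N}p_{G'}(y)R_N(\widehat t_{\Xi^*},G')+N^{-1}+CL^{1/2}N^{-2}.
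\]
Apply Lemma \ref{variance}. Since $\widehat t_N$ does not depend on $\eps$, we may let $\eps\to0$.

{\bf Part (ii).} Fix $\eps\in(0,1)$. Take $\sigma$ so small that Lemma \ref{nodes} applies, $a+\delta\in\Theta$ and $e^{V(a+\delta)}<A$. Let $G_1=(1-\eps_1)G_0+\eps_1[a+\delta]$, with $\eps_1>0$ so small that $G_1$ is interior to $\mathcal U$. Then $\int e^VdG_1<A$ and $m_{G_1}(z)\ge e^{-(a+\delta)z}/C$. So Lemma \ref{window} applies to the single function $u(z)e^{-a(z-z_0)}/m_{G_1}(z)$. Let $\psi$ be the resulting sum.

Take the nodes of Lemma \ref{nodes}(ii), and put
\[
f=K_1(z_0)^{-1/2}\sum_l\varphi_l'(z_0)\varphi_l=\sum_jf_je^{-\lambda_jz},\qquad w=\psi\,e^{-a(z-z_0)/2}f.
\]
Then $\|f\|=1$, $f'(z_0)^2=K_1(z_0)$ and $f(z_0)^2\le K_0(z_0)$. Apply Lemma \ref{kernel}(i) at the frequency $C\omega_N$ and Lemma \ref{kernel}(ii) at $(1-\eps)\omega_N$. Together with the choice of $\psi$, this gives
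\begin{equation}\label{w}
w(z_0)^2\le C\omega_N,\quad w'(z_0)^2\ge\big((1-\eps)^3-o(1)\big)\frac{\omega_N^3}{3\pi},\quad
\int_0^\infty\frac{uw^2}{m_{G_1}}\le I:=\frac{(1+\eps)u(z_0)}{m_{G_1}(z_0)}.
\end{equation}

We next realize $w$ as a perturbation of the prior. We have $w=m_\nu$ for the signed measure
\[
\nu=e^{az_0/2}\sum_{i,j}\frac{\psi_if_j}{h(\theta_{ij})}[\theta_{ij}],\qquad\theta_{ij}=\lambda_j+a/2+s_i\in\Theta.
\]
By \eqref{res}, the distance from $e^{-\lambda_jz}$ to the span of the other exponentials is $|B_{\Lambda\setminus\{\lambda_j\}}(\lambda_j)|/\sqrt{2\lambda_j}$. Since $\|f\|=1$, $|f_j|$ is at most the reciprocal of this distance. Also $h(\theta_{ij})\ge h(2\delta)$. Lemma \ref{nodes}(ii) therefore gives
\begin{equation}\label{mass}
\int e^Vd|\nu|\le L^CN^{(1-\sigma)/2}.
\end{equation}
The total mass $\bar\nu=\nu(\Theta)=\int uw$ satisfies $\bar\nu^2\le I$, by the Cauchy--Schwarz inequality. With $\gamma=LN^{-1/2}$, define
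\[
G^x=\big(1-\gamma|\nu|(\Theta)-x\bar\nu\big)G_1+\gamma|\nu|+x\nu,\qquad|x|\le\gamma.
\]
By \eqref{mass}, these are probability measures for large $N$. Uniformly in $x$, they satisfy $G^x\ge(1-o(1))G_1$ and $\int e^Vd|G^x-G_1|\to0$. Hence $G^x\in\GG\cap\mathcal U$, and $m_{G^x}^{(j)}(z_0)\to m_{G_1}^{(j)}(z_0)$ uniformly for $j=0,1$.

Since $\partial_xm_{G^x}=w-\bar\nu m_{G_1}$, the Fisher information of one observation satisfies
\[
I(x)=\int\frac{u(w-\bar\nu m_{G_1})^2}{m_{G^x}}\le(1+o(1))\Big(\int\frac{uw^2}{m_{G_1}}-\bar\nu^2\Big)\le(1+o(1))I.
\]
By \eqref{w}, the target $t(x)=t_{G^x}(y)$ satisfies, uniformly in $x$,
\[
t'(x)=-\frac{\partial_xm'_{G^x}(z_0)+t(x)\,\partial_xm_{G^x}(z_0)}{m_{G^x}(z_0)}=-(1+o(1))\frac{w'(z_0)}{m_{G_1}(z_0)}.
\]
Give $x$ the density $\mu(x)=\gamma^{-1}\cos^2(\pi x/(2\gamma))$ on $[-\gamma,\gamma]$. It vanishes at the endpoints and has Fisher information $\pi^2/\gamma^2=o(N)$. The densities $um_{G^x}$ are positive and affine in $x$, and $t$ is smooth. So the van Trees inequality (Gill and Levit~(1995)) gives, for every estimator,
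\[
\int R_N(\widehat t,G^x)\mu(x)dx\ge\frac{\big(\int t'(x)\mu(x)dx\big)^2}{N\int I(x)\mu(x)dx+\pi^2/\gamma^2}
\ge\Big(\frac{(1-\eps)^3}{1+\eps}-o(1)\Big)\frac{R_N^*}{p_{G_1}(y)}.
\]
Since $p_{G^x}(y)\to p_{G_1}(y)$ uniformly and $\eps$ is arbitrary, (ii) follows.

{\bf Part (iii).} The upper bound follows from (i). The class $\GG$ is convex, and $G\mapsto p_G(y)$ is affine and continuous in total variation. So for every $\eps>0$, the set $\mathcal U=\{G:p_0<p_G(y)<p_0+\eps\}$ is a neighborhood of some $G_0\in\GG$. Apply (ii) and let $\eps\to0$. $\Box$

\end{document}
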